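# Cross Plus One: The Sample Complexity of Tensor Completion in Every Low-rank Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's Cross scheme completes a tensor of low Tucker rank from exactly as many entries as it has degrees of freedom. We prove that in every other low-rank format, one further entry is enough. Consider any polynomial tensor model that is preserved by changes of basis in each mode and has $D$ degrees of freedom. Examples are CP tensors of any rank, tensor rings, and tensor networks on any graph. A generic member of the model is recovered exactly from a fixed staircase of $D$ entries together with the opposite corner of the array. Fewer than $D$ entries never suffice, and the extra entry is sometimes necessary. For fixed ranks and order, recovery from $D+1$ entries takes time linear in the side lengths. For tensor rings the time is also linear in the order. For networks with loops, we give algorithms that are polynomial in the core sizes as well and use few additional entries. The method also shows that a generic Gaussian mixture with $D$ parameters, in any dimension, is identified by $D+1$ moments.

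## 1. Introduction

Large tensors are usually stored and analyzed in a low-rank format. Tucker and CP decompositions are common in statistics. Tensor trains, tensor rings and projected entangled pair states (PEPS) are common in scientific computing and physics. When entries are expensive, one would like to observe as few as possible and compute the others.

Under uniform sampling, efficient completion appears to need far more entries than the format has parameters (Barak and Moitra, 2016). Designed sampling does much better. Zhang (2019) showed that a small body and a few fibers determine a generic Tucker tensor, and that their total size equals the degrees of freedom $D$. Nested cross interpolation achieves the same count for tensor trains (Oseledets and Tyrtyshnikov, 2010; Savostyanov, 2014). Both formats are defined by ranks of matricizations, so missing entries can be obtained from Schur complements.

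CP rank and networks with loops have no such description. In any model, some $D$ entries leave finitely many completions (see Király et al., 2015). The difficulty is uniqueness. For CP tensors, sufficient patterns were given by Ashraphijuo and Wang (2017), and random patterns at fixed rank were analyzed by Hamaguchi and Tanigawa (2024). Haselby et al. (2024) and Luo et al. (2026) gave efficient designs of nearly linear size in the side length. Chen et al. (2025) recovered tensor rings of bond dimension $r$ whose sides are at least $r^2$. These results do not determine the smallest number of entries.

This paper asks whether the count attained by Cross is peculiar to Tucker-type formats. Our main result, Theorem 1, is that

$$\text{the minimal number of entries is } D \text{ or } D+1$$

for every model that is preserved by changes of basis. There is no restriction on ranks, order or side lengths, and the decomposition itself need not be identifiable. The design is nonadaptive, and the entire tensor is obtained by applying Newton's method to a single equation of the model.

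We then turn to computation. Theorem 2 attains $D+1$ in linear time for every fixed format. Theorem 3 does so for tensor rings of growing order, even with binary sides. Theorem 4 recovers the cores of networks on arbitrary graphs with large enough sides. Theorem 5 shows that the extra entry cannot be removed in general, and that removing it for tensor rings would answer a classical rationality question in invariant theory.

The closest general results concern linear measurements. It is known that $D+1$ generic linear measurements identify a point of a variety (Breiding et al., 2023), even when they are drawn from a smaller family such as rank-one tensors (Gesmundo et al., 2025). Those arguments need a fresh generic functional for each measurement, whereas entries form a finite list. Our proof has two steps. The first is the prolongation argument of differential algebra (Kolchin, 1973), which has relatives in algebraic shifting (Kalai et al., 2016) and cone-closed bases (Forbes et al., 2018). The second shows that one corner removes all remaining ambiguity. To our knowledge this step is new.

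Section 2 presents the designs and algorithms. Section 3 studies the extra entry, and Section 4 treats moments and open questions. Proofs are in the supplement.

## 2. Staircase Measurements & Completion: Methodology

### 2.1. Basic Notations and Preliminaries

Let $I=[1:p_1]\times\cdots\times[1:p_d]$, and call $\omega=(p_1,\dots,p_d)$ the *corner*. We write $\beta\le\alpha$ for coordinatewise inequality and $e_t$ for the $t$-th unit vector. A set $S\subseteq I$ is a *staircase* if $\beta\le\alpha\in S$ implies $\beta\in S$. Mode products and matricizations are denoted by $\times_t$ and $\mathcal M_t$. Running times count exact arithmetic operations.

A *model* is a nonzero polynomial map $\Phi:\mathbb R^M\to\mathbb R^I$. It is *basis-free* if its range is closed under $\mathbf X\mapsto\mathbf X\times_tE$ for every $t$ and every invertible $E$. CP, Tucker and block term decompositions are basis-free, as are all tensor networks and all sums of these models, since $E$ can be absorbed into the factors.

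A statement holds *generically* if it holds for all $\theta$ outside the zero set of a nonzero polynomial. It then holds almost surely when $\theta$ has a density. Let $\mathcal V$ be the Zariski closure of the range of $\Phi$. It contains all limits of members of the model, such as tensors of the given border rank.

Let $x_\alpha=\Phi(\theta)_\alpha$, and let $K=\mathbb R(x_\alpha:\alpha\in I)$ be the field generated by the entries. The *degrees of freedom* $D$ is the generic rank of the Jacobian of $\Phi$. By the Jacobian criterion, it is also the transcendence degree of $K$.

A set $\Omega\subseteq I$ is *determining* if every entry is a rational function of the entries in $\Omega$. After clearing denominators, these identities hold on all of $\mathcal V$. So a generic $\mathbf X$ is then the only tensor in $\mathcal V$ with the observed values. Let $n^*$ be the smallest size of a determining set.

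**Proposition 1 (Degrees of freedom bound).** *If $|\Omega|<D$, a generic member of the model agrees on $\Omega$ with infinitely many other members. In particular, $n^*\ge D$.*

**Remark 1.** Without the basis-free assumption, $n^*$ can be much larger than $D$. The vector with the $2D$ coordinates $\theta_j^2$ and $\theta_j^4+\theta_j$, $j\le D$, has $n^*=2D$.

### 2.2. Staircase Measurements

Order $I$ by $\alpha_1+\cdots+\alpha_d$, break ties lexicographically, and denote this order by $\prec$. Define

$$S=\{\alpha:\ \nabla x_\alpha\notin\operatorname{span}(\nabla x_\beta:\beta\prec\alpha)\text{ at a generic }\theta\},\qquad \Omega=S\cup\{\omega\}.\tag{2.1}$$

Then $|S|=D$. We will show that $S$ is a staircase. If $\omega\in S$, then $S=I$ and nothing is missing, so assume that $\omega\notin S$.

The entries $x_S$ are algebraically independent, and $x_\omega$ is algebraic over them. Let $P(x_S,y)$ be a nonzero polynomial of least degree in $y$ such that $P(x_S,x_\omega)=0$ on the model. Write $P'=\partial P/\partial y$. By minimality, $P'(x_S,x_\omega)$ is generically nonzero. The polynomial $P$ depends only on the model and can be computed in advance by elimination.

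### 2.3. Recovery Algorithm – General Case

Let $a=(a_1,\dots,a_d)$ be formal variables, and write $a^\gamma=\prod_ta_t^{\gamma_t}$.

**Algorithm 1 (Completion from a staircase and a corner).**

1. Input $\mathbf X_\Omega$. For $\alpha\in S$, form $Y_\alpha(a)=\sum_{\beta\le\alpha}\mathbf X_\beta\,a^{\alpha-\beta}$.
2. Set $y=\mathbf X_\omega$. Working modulo $a_1^{p_1},\dots,a_d^{p_d}$, repeat $\lceil\log_2\sum_tp_t\rceil$ times:
$$y\leftarrow y-P(Y_S(a),y)\,/\,P'(Y_S(a),y).$$
3. For each $\beta\in I$, output the coefficient of $a^{\omega-\beta}$ in $y$ as $\hat{\mathbf X}_\beta$.

**Theorem 1 (Exact recovery from $D+1$ entries).** *The following hold for every basis-free model.*

*(a) The set $S$ is a staircase. It can be found from the gradients of at most $dD+1$ entries at one generic parameter.*

*(b) Algorithm 1 returns $\hat{\mathbf X}=\mathbf X$ for every $\mathbf X\in\mathcal V$ with $P'(\mathbf X_\Omega)\ne0$. The set $\Omega$ is determining, and therefore*
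$$n^*\in\{D,\ D+1\}.$$
*If $P$ can be evaluated with $s$ additions and multiplications, the algorithm uses $O(s|I|^2\log\sum_tp_t)$ operations.*

*(c) The hyperbolic cross $\{\alpha\in I:\prod_t\alpha_t\le D+1\}$ is determining for all basis-free models with at most $D$ degrees of freedom. It has at most $(D+1)(1+\log(D+1))^{d-1}$ entries.*

The condition in (b) can be checked from the data, like the rank condition of Cross. As an example, for rank-one matrices $S$ consists of the first row and column, and $P=x_{11}y-x_{p_11}x_{1p_2}$. Algorithm 1 then returns $\mathbf X_{i1}\mathbf X_{1j}/\mathbf X_{11}$.

For small ranks, Algorithm 1 only needs to be run on a small body. Let $\rho_t$ be the largest rank of $\mathcal M_t(\Phi(\theta))$, and let $B=\prod_t[1:\rho_t]$. The restriction $\Phi_B$ is again a basis-free model.

**Theorem 2 (Linear time for every fixed format).** *Every basis-free model has a determining set of at most $D+1$ entries that consists of the design (2.1) for $\Phi_B$ and $\rho_t$ fibers in each mode $t$, observed outside $B$. A generic $\mathbf X$ is recovered in Tucker form by Algorithm 1 on $B$ and $O(\sum_tp_t\rho_t^2)$ further operations.*

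For CP tensors, rings and other networks of fixed order and ranks, the cost on $B$ is bounded independently of $p_1,\dots,p_d$.

### 2.4. Recovery Algorithms – Networks with Loops

When the order grows, the body is exponentially large. We now avoid it.

**Tensor rings.** Let $\mathbf X_\alpha=\operatorname{tr}\big(G_1(\alpha_1)\cdots G_d(\alpha_d)\big)$, where each $G_t(i)$ is an $r\times r$ matrix. Assume $r\ge2$, all $p_t\ge2$, and $d\ge 4\ell+2$, where $\ell=\lceil\log_2r\rceil$.

Call modes $1,\dots,2\ell$ the first segment and modes $2\ell+1,\dots,4\ell$ the second. On each segment, fix $r^2$ words over $\{1,2\}$ whose matrix products are generically a basis of $\mathbb R^{r\times r}$, with the all-ones word first. Such words exist by Lemma 2. Denote them by $u_i$ and $v_j$. In the following design, all unspecified indices equal $1$.

- *Body:* three $r^2\times r^2$ matrices $M_0,M_1,M_2$, whose $(i,j)$ entries have $u_i$ and $v_j$ on the two segments. For $k=1,2$, mode $4\ell+k$ has index $2$ in $M_k$.
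- *Arms:* for each $t$ and each $b\in[2:p_t]$, a vector $z_{t,b}$ of $r^2$ entries with index $b$ in mode $t$. If $t>2\ell$, the first segment runs through the $u_i$. Otherwise the second segment runs through the $v_j$.

**Algorithm 2 (Ring completion).**

1. Compute the space $\mathcal A$ of matrices that commute with $M_1M_0^{-1}$ and $M_2M_0^{-1}$. Put $h=M_0e_1$ and $\Lambda_t(1)=I$.
2. For $b\ge2$, find $\Lambda_t(b)\in\mathcal A$ with $\Lambda_t(b)h=z_{t,b}$ if $t>2\ell$, and with $e_1^\top\Lambda_t(b)M_0=z_{t,b}^\top$ otherwise.
3. Output the representation $\hat{\mathbf X}_\alpha=e_1^\top\Lambda_1(\alpha_1)\cdots\Lambda_d(\alpha_d)h$.

**Theorem 3 (Tensor rings).** *These rings have $D=r^2\sum_t(p_t-1)+1$. For generic cores:*

*(a) Algorithm 2 recovers $\mathbf X$ from fewer than $D+3r^4$ entries in $\mathrm{poly}(r)\sum_tp_t$ operations.*

*(b) A fixed set of $D+1$ entries suffices, at an additional cost that depends only on $r$.*

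**General graphs.** Take a simple connected graph on $[1:d]$ with edge set $\mathcal E$ and bond dimensions $r_e\ge2$. Now let $\rho_v=\prod_{e\ni v}r_e$ and $\rho=\max_v\rho_v$. A *labelling* $\kappa$ assigns a value in $[1:r_e]$ to each edge $e$, and $\kappa_v$ denotes its restriction to the edges at $v$. The network with cores $A_v\in\mathbb R^{p_v\times\rho_v}$ is

$$\mathbf X_\alpha=\sum_\kappa\prod_vA_v(\alpha_v,\kappa_v).$$

Assume $p_v\ge\rho_v$, and identify $[1:\rho_v]$ with the possible values of $\kappa_v$. A labelling then specifies an index in every mode.

- *Arms at $v$:* the $\rho_v$ mode-$v$ fibers specified by the labellings that equal $1$ on all edges not at $v$. They form a matrix $Y_v$, whose top square block is $J_v$.
- *Slices at $e=uv$:* the $\rho_u\times\rho_v$ slices in modes $u,v$ specified by the labellings that differ from $1$ only on the other edges at $u$, or only on the other edges at $v$. There are $(\rho_u+\rho_v)/r_e-1$ of them.

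**Algorithm 3 (Recovery of the cores).**

1. For each $e=uv$, find all pairs $(U,W)$ such that $UM=MW^\top$ for every slice $M$ at $e$. The matrices $U$ form a copy of the $r_e\times r_e$ matrix algebra.
2. Choose matrix units $U_{ij}$ for this algebra over $\mathbb C$, with partners $W_{ij}$. Put $F^{e,u}_{ij}=U_{ij}$ and $F^{e,v}_{ij}=W_{ji}$.
3. Choose $w_v\ne0$ in the range of $\prod_{e\ni v}F^{e,v}_{11}$. Output the core $\hat A_v$ whose column $(i_e)_{e\ni v}$ is $Y_vJ_v^{-1}\big(\prod_{e\ni v}F^{e,v}_{i_e1}\big)w_v$.

**Theorem 4 (Arbitrary graphs).** *For generic cores, the network returned by Algorithm 3 equals $c\mathbf X$ for some $c\neq0$. The cost is $\mathrm{poly}(\rho)\sum_vp_v$ operations and one eigendecomposition per edge. Moreover:*

*(a) The design has at most $D+|\mathcal E|\rho^3$ entries.*

*(b) Suppose all bonds equal $r$ and the graph is $\Delta$-regular and $\Delta$-edge-connected with $\Delta\ge2$, as are cycles, tori and complete graphs. Then three slices per edge suffice, for a total of at most $(1+3\Delta\rho/\min_vp_v)\,D$ entries.*

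*(c) Consider generic PEPS with bond dimension $r$ and binary sides on an $n\times n$ torus. Let $L=4\lceil\log_2r\rceil$ divide $n$, with $n\ge3L$. After $L\times L$ blocks are merged, Algorithm 3 recovers the merged network up to scale from $O_r(n^2)$ entries in $O_r(n^2)$ time.*

**Remark 2.** Any nonzero observed entry determines $c$. Computing $c$, or any entry from the cores, requires contracting the network, which is hard for PEPS in the worst case (Schuch et al., 2007). Algorithm 3 itself performs no contraction. The idea of detecting a bond through operators that can be moved across it appears in Molnár et al. (2018). Related methods are used by Kayal et al. (2017) and Chen et al. (2025). Our contributions here are the designs and their counts.

## 3. Theoretical Analysis of the Extra Entry

Tucker tensors have $n^*=D$ by Zhang's theorem. The next result shows that the other value also occurs, and explains why loops are delicate.

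**Theorem 5 (Lower bound).**

*(a) For $3\times3\times3$ tensors of CP rank four, $D=26$ and $n^*=27$.*

*(b) Suppose a ring as in Theorem 3 has $n^*=D$, and let $m=1+\sum_t(p_t-1)$. Then the field of rational functions of $m$ complex $r\times r$ matrices that are invariant under simultaneous conjugation is purely transcendental over $\mathbb C$.*

**Remark 3.** The field in (b) is the center of the generic division algebra of degree $r$. Its rationality has been studied since the 1960s (Le Bruyn, 1991). We know of proofs of even stable rationality only when $r$ divides $420$. An exact analogue of Cross for all tensor rings would prove it for every $r$. One extra entry bypasses the question.

## 4. Discussions: Extension to Moments of Gaussian Mixtures

The proof of Theorem 1 uses one symmetry that raises indices and one that lowers them. The array of moments of a Gaussian mixture has both, namely exponential tilting and translation.

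**Theorem 6.** *Let $D=k(d+1)(d+2)/2-1$ be the number of parameters of a mixture of $k$ Gaussians in $\mathbb R^d$. There is a fixed set of at most $D+1$ mixed moments such that, for almost all parameters, no different distribution that is a mixture of $k$ Gaussians has the same values of these moments. For $d=1$, one can take the moments of orders $1,\dots,3k$.*

Pearson (1894) fitted two univariate Gaussians with five moments and used the sixth to choose among the solutions. Theorem 6 shows that one deciding moment suffices for all $k$ and $d$. The count $3k$ was conjectured by Améndola et al. (2016), and the best earlier bound known to us is $3k+2$ (Lindberg et al., 2025). The univariate case needs only classical prolongation. The multivariate case also needs the corner.

Two questions remain open here. First, at exactly $D+1$ entries we do not obtain a running time polynomial in the ranks. Second, our results concern exact data. Algorithms 1 and 2 compute rational functions of the data, but we have no uniform bound on how much they amplify noise. We therefore give no counterpart of Zhang's minimax bounds.

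---

# Supplement

## A. Proofs

### A.1. Proof of Theorem 1

*(Step 1: the staircase.)* Let $N$ be the $p_t\times p_t$ matrix with $N_{i,i+1}=1$ and all other entries zero. If a polynomial $Q$ vanishes on the model, then $Q(\Phi(\theta)\times_te^{\tau N})=0$ for all $\tau$. Differentiating at $\tau=0$ gives

$$\sum_\alpha\frac{\partial Q}{\partial x_\alpha}\,x_{\alpha+e_t}=0,$$

where $x_\beta=0$ for $\beta\notin I$. So the rule $\partial_tx_\alpha=x_{\alpha+e_t}$ respects all relations among the entries, and it defines a derivation of $K$.

By the Jacobian criterion, the set $S$ in (2.1) is the set $S$ of Lemma 1. That lemma shows that $S$ is a staircase and that the hyperbolic cross is determining. The size of the hyperbolic cross is at most

$$\sum_{\alpha_2,\dots,\alpha_d\le D+1}\frac{D+1}{\alpha_2\cdots\alpha_d}\le(D+1)(1+\log(D+1))^{d-1}.$$

This proves (c).

To find $S$, it suffices to test, in increasing order, those indices whose lower neighbours have all been accepted. An index is accepted if its gradient is independent of those accepted before. Apart from $(1,\dots,1)$, each tested index has the form $\alpha+e_t$ with $\alpha\in S$. This proves (a).

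*(Step 2: an equation for the whole tensor.)* Let $T_t(a_t)$ be the lower triangular matrix with $(i,j)$ entry $a_t^{i-j}$ for $i\ge j$. It is invertible. For $\mathbf X\in\mathcal V$ and $a\in\mathbb R^d$, the tensor

$$\mathbf X(a)=\mathbf X\times_1T_1(a_1)\cdots\times_dT_d(a_d)$$

therefore lies in $\mathcal V$. Its entries are $\mathbf X(a)_\alpha=\sum_{\beta\le\alpha}\mathbf X_\beta a^{\alpha-\beta}$.

Since $S$ is a staircase, the entries $\mathbf X(a)_S=Y_S(a)$ depend only on observed values. The corner entry is

$$y^*(a)=\sum_{\beta\in I}\mathbf X_\beta\,a^{\omega-\beta},$$

whose coefficients are all the entries of $\mathbf X$. As $P$ vanishes on $\mathcal V$, we obtain the polynomial identity

$$P(Y_S(a),y^*(a))=0,\qquad y^*(0)=\mathbf X_\omega.\tag{A.1}$$

*(Step 3: solving the equation.)* Work in $\mathbb R[a]/(a_1^{p_1},\dots,a_d^{p_d})$. No coefficient of $y^*$ is lost, because its degree in $a_t$ is below $p_t$. Let $\mathfrak m$ be the ideal generated by $a_1,\dots,a_d$.

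Suppose $y-y^*\in\mathfrak m^j$ with $j\ge1$. Then $P'(Y_S(a),y)$ has the nonzero constant term $P'(\mathbf X_\Omega)$, so it is invertible. Taylor's formula and (A.1) give

$$P(Y_S(a),y)+P'(Y_S(a),y)\,(y^*-y)\in\mathfrak m^{2j}.$$

Hence the next iterate differs from $y^*$ by an element of $\mathfrak m^{2j}$. Initially $j=1$, and $\mathfrak m^{p_1+\cdots+p_d}=0$. So the algorithm ends at $y^*$.

Its outputs are rational functions of $\mathbf X_\Omega$ whose denominators are powers of $P'(\mathbf X_\Omega)$. Thus $\Omega$ is determining. Each iteration uses $O(s)$ ring operations, and each ring multiplication or inversion costs $O(|I|^2)$. This proves (b). $\square$

### A.2. Proof of Theorem 2

A generic member of the model has multilinear rank $(\rho_1,\dots,\rho_d)$. After a change of basis, it is supported on $B$. Choose $\rho_t$ independent mode-$t$ fibers of this tensor. Their other indices lie in the body.

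For a general $\mathbf X$, let $Y_t$ collect the fibers at these positions, and let $J_t$ be its top square block. The determinant of $J_t$ is nonzero at one parameter, and hence generically. In that case $Y_t$ spans the column space of $\mathcal M_t(\mathbf X)$. Every mode-$t$ fiber then equals $R_t=Y_tJ_t^{-1}$ times its first $\rho_t$ entries. This gives Zhang's formula

$$\mathbf X=\mathbf X_B\times_1R_1\cdots\times_dR_d.$$

Let $D_0$ be the degrees of freedom of $\Phi_B$. Theorem 1 recovers $\mathbf X_B$, and with it every $J_t$, from at most $D_0+1$ entries. The arms add $\sum_t\rho_t(p_t-\rho_t)$ entries. It remains to show that

$$D\ge D_0+\sum_t\rho_t(p_t-\rho_t).\tag{A.2}$$

Write $R_t=\binom{I}{N_t}$. Multiply each mode $t$ by $\left(\begin{smallmatrix}I&0\\W_t&I\end{smallmatrix}\right)$, with $W_t$ arbitrary. This stays in the model, leaves $\mathbf X_B$ unchanged, and replaces $N_t$ by $N_t+W_t$. So the entries of $N_1,\dots,N_d$ are algebraically independent over the field generated by the body. This proves (A.2). $\square$

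### A.3. Proof of Theorem 3

*(Step 1: normalization.)* Put $\Gamma_0=I$ and $\Gamma_t=G_1(1)\cdots G_t(1)$, which are generically invertible. Let $\tilde G_t(b)=\Gamma_{t-1}G_t(b)\Gamma_t^{-1}$ and $H=\Gamma_d$. Then $\tilde G_t(1)=I$ and

$$\mathbf X_\alpha=\operatorname{tr}\big(\tilde G_1(\alpha_1)\cdots\tilde G_d(\alpha_d)H\big).$$

The normalized parameters are $H$ and the $\tilde G_t(b)$ with $b\ge2$. They form a tuple of $m=1+\sum_t(p_t-1)$ matrices, and every tuple with $H$ invertible occurs.

Let $A_i$ and $B_j$ be the normalized products along $u_i$ and $v_j$, so that $A_1=B_1=I$. Put $C_0=I$ and $C_k=\tilde G_{4\ell+k}(2)$ for $k=1,2$. Call the tuple *good* if $H$ is invertible, $(A_i)$ and $(B_j)$ are bases, and $C_1,C_2$ generate the full matrix algebra. The last condition is Zariski open, and it holds for a diagonal matrix with distinct entries and the all-ones matrix. So generic tuples are good.

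*(Step 2: correctness.)* The map $\varphi(Z)=(\operatorname{tr}(A_iZH))_i$ is an isomorphism onto $\mathbb R^{r^2}$. Column $j$ of $M_k$ is $\varphi(B_jC_k)$. So $M_0$ is invertible, $h=\varphi(I)$, and $M_kM_0^{-1}$ represents right multiplication by $C_k$.

A linear map that commutes with all right multiplications is a left multiplication. Hence $\mathcal A=\{\lambda(Z)\}$, where $\lambda(Z)\varphi(Z')=\varphi(ZZ')$. We have

$$\lambda(Z)h=\big(\operatorname{tr}(A_iZH)\big)_i,\qquad e_1^\top\lambda(Z)M_0=\big(\operatorname{tr}(ZB_jH)\big)_j.$$

Either vector determines $Z$. For $Z=\tilde G_t(b)$, the first is $z_{t,b}$ when $t>2\ell$, and the second is $z_{t,b}^\top$ when $t\le2\ell$. Therefore $\Lambda_t(b)=\lambda(\tilde G_t(b))$. Since $\lambda$ is multiplicative and $e_1^\top\lambda(Z)h=\operatorname{tr}(ZH)$, the output is $\mathbf X$. All linear systems involved have size polynomial in $r$.

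*(Step 3: degrees of freedom.)* Step 2 also holds over $\mathbb C$. Suppose two good tuples give the same tensor, and let $\lambda,\lambda'$ be their associated maps. They give the same $\mathcal A$ and the same $\Lambda_t(b)$. So $(\lambda')^{-1}\lambda$ is an automorphism of the matrix algebra that sends each $\tilde G_t(b)$ to $\tilde G_t'(b)$. Every such automorphism is a conjugation. After applying it, the equalities $\operatorname{tr}(A_iH)=\operatorname{tr}(A_iH')$ give $H=H'$.

Thus two good tuples give the same tensor exactly when they are simultaneously conjugate. The conjugation orbits have dimension $r^2-1$, because only scalars commute with both $C_1$ and $C_2$. Hence $D=mr^2-(r^2-1)$, as claimed. The arms have $D-1$ entries and the body has $3r^4$, which proves (a).

*(Step 4: $D+1$ entries.)* Let $q=4\ell+2$. Consider the subtensor with indices in $\{1,2\}$ in the first $q$ modes and index $1$ elsewhere. Absorbing the remaining matrices into the $q$-th core shows that it is a generic binary ring of order $q$. By Step 3 and Theorem 1, it is recovered from at most $qr^2+2$ entries, at a cost that depends only on $r$.

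This subtensor contains $M_0,M_1,M_2$ and the arms $z_{t,2}$ for $t\le q$. The remaining arms have $D-1-qr^2$ entries. The total is at most $D+1$. $\square$

### A.4. Proof of Theorem 4

*(Step 1: sufficient conditions.)* Let $\bar A_v$ be the top square block of $A_v$. With the bond $e=uv$ listed first at both ends, each slice at $e$ has the form

$$M=\bar A_u(I_{r_e}\otimes E)\bar A_v^\top,$$

where $E$ is the contraction of all other cores at their specified indices. Call the cores *good* if:

1. every $J_v$, and hence every $\bar A_v$, is invertible;
2. for each edge, the only solutions of $U_0E=EW_0^\top$ for all its matrices $E$ are $(U_0,W_0)=(cI,cI)$.

Both are Zariski-open rank conditions.

Suppose every $\bar A_v$ is the identity. Then $J_v=I$, and the matrices $E$ at an edge are all the $e_ie_1^\top$ and all the $e_1e_j^\top$. The equations for the first family force $U_0=cI$. Those for the second then force $W_0=cI$. These cores are good, so generic cores are good.

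*(Step 2: correctness.)* In $UM=MW^\top$, remove the invertible factors $\bar A_u,\bar A_v$ and split the equation into $r_e^2$ blocks. By condition 2, the solutions are exactly

$$U=\bar A_u(Z\otimes I)\bar A_u^{-1},\qquad W=\bar A_v(Z^\top\otimes I)\bar A_v^{-1},$$

with $Z$ an arbitrary $r_e\times r_e$ matrix.

To obtain matrix units, take the spectral projectors $U_{ii}$ of a generic solution $U$. For $i>1$, choose $U_{i1}$ and $U_{1i}$ in the corresponding one-dimensional off-diagonal parts of the algebra, scaled so that $U_{1i}U_{i1}=U_{11}$. Put $U_{ij}=U_{i1}U_{1j}$.

These units correspond to $Z=g_ee_ie_j^\top g_e^{-1}$ for some invertible $g_e$. Multiplying the bond $e$ by $g_e$ at $u$ and by $g_e^{-\top}$ at $v$ does not change $\mathbf X$. After these changes, $\bar A_v^{-1}F^{e,v}_{ij}\bar A_v$ acts as $e_ie_j^\top$ on the bond $e$ and as the identity on the other bonds. So $w_v$ is $c_v$ times column $(1,\dots,1)$ of $\bar A_v$, with $c_v\ne0$. The vector $\prod_eF^{e,v}_{i_e1}w_v$ is then $c_v$ times column $(i_e)$. Finally, $Y_vJ_v^{-1}=A_v\bar A_v^{-1}$. Hence $\hat A_v=c_vA_v$.

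*(Step 3: part (a).)* By Step 2, two good families of cores with the same tensor differ by matrices $g_e$ and by scalars $c_v$ with product one. The scalar parts of the $g_e$ can be absorbed into the $c_v$. So these changes have at most $\sum_e(r_e^2-1)+d-1\le\sum_er_e^2$ parameters, and

$$D\ge\sum_vp_v\rho_v-\sum_er_e^2.\tag{A.3}$$

The arms have $\sum_vp_v\rho_v$ entries. Since $r_e^2\le\rho_u\rho_v$ and $r_e\ge2$, the size of the design is at most

$$D+\sum_{e=uv}\frac{\rho_u+\rho_v}{r_e}\,\rho_u\rho_v\le D+|\mathcal E|\rho^3.$$

*(Step 4: part (b).)* For $k=1,2,3$, use the slice at $e=uv$ in which all other modes have index $k$. Let $E_k$ be the corresponding matrix $E$. These three matrices depend on disjoint rows of the cores. It suffices to verify condition 2 for this edge at one parameter.

By Menger's theorem, there are $\Delta$ edge-disjoint paths from $u$ to $v$. They use all edges at $u$ and at $v$, so one of them is $e$. At each other vertex, let row $k$ be a tensor product of matrices joining consecutive path edges, with the vector $e_1$ on each unused edge. In this way $E_k$ can be any Kronecker product of $\Delta-1$ matrices of size $r\times r$, up to a fixed ordering of the bonds.

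Take $E_1=I$, take $E_2$ diagonal with distinct entries, and take $E_3$ to be the all-ones matrix. Then $U_0=W_0^\top$ commutes with $E_2$ and $E_3$, so it is scalar.

By (A.3), this design has at most $D+4|\mathcal E|\rho^2=D+2\Delta d\rho^2$ entries. Also $\Delta r^2/2\le\rho^2/4$, so (A.3) gives $D\ge\frac34d\rho\min_vp_v$. The stated bound follows.

*(Step 5: part (c).)* The merged network lies on a simple torus, with $\rho_v=r^{4L}$ and $p_v=2^{L^2}$. By Step 1, it suffices to choose the small cores so that $\rho_v$ rows of each merged core form the identity. We then list those rows first.

Let each of the $4L$ boundary bonds of a block copy its value straight inward through $L/2$ sites. Fix the bonds across the two middle lines to the value $1$. Every site now lies on one horizontal and one vertical wire. Colour the sites as a chessboard. At a black site, require the binary index to equal one bit of the value on its horizontal wire. At a white site, do the same with its vertical wire.

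Each wire is tested at $L/4=\lceil\log_2r\rceil$ sites, one for each bit. The row whose indices spell out given boundary values is therefore the corresponding unit vector. So generic small cores give good merged cores. All local sizes depend only on $r$. $\square$

### A.5. Proof of Proposition 1

Near a generic $\theta$, the Jacobians of $\Phi$ and $\Phi_\Omega$ have constant ranks $D$ and at most $|\Omega|<D$. The level set of $\Phi_\Omega$ through $\theta$ is a manifold whose tangent space is strictly larger than the kernel of $d\Phi$. So $\Phi$ is nonconstant along a curve in this level set. $\square$

### A.6. Proof of Theorem 5

(a) Strassen (1983) showed that the closure of this model is a hypersurface, so $D=26$. Its irreducible equation $F$ equals $\det(BC-CB)$ on tensors with slices $(I,B,C)$.

Take $B=\operatorname{diag}(b_1,b_2,b_3)$ with distinct entries, and $C=e_1e_2^\top+\tau\mathbf 1\mathbf 1^\top$. Then

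$$F=(b_1-b_2)(b_2-b_3)(b_3-b_1)\big((1+\tau)\tau^2-\tau^3\big),$$

which has degree two in $\tau$. Changes of basis preserve $F$ up to a scalar, and they can move the rank-one direction of this line to any coordinate direction. So $F$ has degree at least two in every entry.

A rational formula for one entry in terms of the other $26$ would give a nonzero multiple of $F$ of degree one in that entry. This is impossible.

(b) If $D$ entries are determining, they are algebraically independent and generate $K$. The field generated over $\mathbb C$ by all entries is then purely transcendental. By Step 3 of Section A.3, the entries are conjugation invariants of the $m$ normalized matrices, and they separate generic orbits. In characteristic zero, rational invariants that separate generic orbits generate the field of invariants (Popov and Vinberg, 1994, Section 2). $\square$

### A.7. Proof of Theorem 6

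Allow weights $w_j$ with arbitrary sum. For $\alpha\in\{0,1,\dots\}^d$, define the moments $m_\alpha$ by

$$f(s)=\sum_{j=1}^kw_j\exp\big(s^\top\mu_j+\tfrac12s^\top\Sigma_js\big)=\sum_\alpha m_\alpha\frac{s^\alpha}{\alpha!}.$$

They are polynomials in $D+1$ parameters. Consider the derivation given by

$$\partial_tw_j=w_j\mu_{jt},\qquad\partial_t\mu_j=\Sigma_je_t,\qquad\partial_t\Sigma_j=0.$$

It sends $f$ to $\partial f/\partial s_t$, so $\partial_tm_\alpha=m_{\alpha+e_t}$. Apply Lemma 1 with indices shifted by one. It gives a staircase $S\ni0$ with $|S|\le D+1$, such that the moments indexed by the finite set $S\cup S^+$ generate all moments.

Let $\omega$ be the coordinatewise maximum of $S^+$. Define $P$ from $m_S$ and $m_\omega$ as in Section 2.2. Translating the mixture by $a$ gives another mixture, with moments

$$m_\alpha(a)=\sum_{\beta\le\alpha}\binom{\alpha}{\beta}m_\beta\,a^{\alpha-\beta}.$$

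Hence $P(m_S(a),m_\omega(a))=0$. Step 3 of Section A.1 shows that every $m_\beta$ with $\beta\le\omega$ is a rational function of $m_S$ and $m_\omega$. So the same is true of every moment.

The family is invariant under scaling all weights. These identities can therefore be taken homogeneous, and their denominators remain nonzero functions on the set where $m_0=1$. On that set they use at most $D+1$ moments. The countably many denominators vanish only on a null set of parameters. Outside it, any mixture of $k$ Gaussians with the same selected moments has all the same moments. It then has the same entire generating function $f$, and hence the same distribution.

For $d=1$, we have $S=\{0,\dots,|S|-1\}$ and $\omega=|S|\le3k$. $\square$

## B. Technical Lemmas

**Lemma 1 (Prolongation).** *Let $I=\prod_t[1:p_t]$, where $p_t=\infty$ is allowed. Let $K=\mathbb R(x_\alpha:\alpha\in I)$ have finite transcendence degree $D$. Suppose there are $\mathbb R$-linear derivations $\partial_t$ of $K$ with $\partial_tx_\alpha=x_{\alpha+e_t}$, where $x_\beta=0$ for $\beta\notin I$. Put $K_\alpha=\mathbb R(x_\beta:\beta\prec\alpha)$ and*

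$$S=\{\alpha:x_\alpha\text{ is transcendental over }K_\alpha\}.$$

*Let $S^+$ be the set of $\le$-minimal elements of $I\setminus S$. Then $S$ is a staircase of size $D$, and the $x_\alpha$ with $\alpha\in S\cup S^+$ generate $K$. Every $\alpha\in S\cup S^+$ satisfies $\prod_t\alpha_t\le D+1$.*

*Proof.* By construction, $x_S$ is a transcendence basis, so $|S|=D$.

Let $\alpha\notin S$ and $\alpha+e_t\in I$. Let $Q(y)=\sum_jq_jy^j$ be the minimal polynomial of $x_\alpha$ over $K_\alpha$. Applying $\partial_t$ to $Q(x_\alpha)=0$ gives

$$Q'(x_\alpha)\,x_{\alpha+e_t}=-\sum_j(\partial_tq_j)\,x_\alpha^j.$$

Here $Q'(x_\alpha)\ne0$ by minimality. Since $\beta\prec\alpha$ implies $\beta+e_t\prec\alpha+e_t$, each $\partial_tq_j$ lies in $K_{\alpha+e_t}$. So do $x_\alpha$ and each $q_j$. Therefore

$$x_{\alpha+e_t}\in K_{\alpha+e_t}.\tag{B.1}$$

In particular $\alpha+e_t\notin S$, so $S$ is a staircase.

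Every index outside $S\cup S^+$ has the form $\alpha+e_t$ with $\alpha\in I\setminus S$. By (B.1) and induction along $\prec$, the entries indexed by $S\cup S^+$ generate $K$.

Finally, if $\alpha\in S\cup S^+$, then all $\beta\le\alpha$ other than $\alpha$ lie in $S$. Hence $\prod_t\alpha_t-1\le D$. $\square$

**Lemma 2.** *Let $\ell=\lceil\log_2r\rceil$. There are $r^2$ words $(i_1,\dots,i_{2\ell})\in\{1,2\}^{2\ell}$, including the all-ones word, whose products $G_1(i_1)\cdots G_{2\ell}(i_{2\ell})$ are generically a basis of $\mathbb R^{r\times r}$.*

*Proof.* Encode $[1:r]$ by distinct words in $\{1,2\}^\ell$. Let $\Pi_t(i)$ be the diagonal projector onto the coordinates whose $t$-th letter is $i$. Set $G_t(i)=G_{\ell+t}(i)=\Pi_t(i)$ for $t\le\ell$, and then multiply each $G_\ell(i)$ on the right by the all-ones matrix.

The word that encodes $j$ and then $k$ has product $e_je_k^\top$. So the products span at this parameter, and therefore also over the field of rational functions of the cores. Over that field, the product of the all-ones word is nonzero, so it extends to a basis consisting of such products. $\square$
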